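\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\OWA}{\mathrm{OWA}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\ok}{\mathbf{1}_{\mathcal{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OwaP}{\textsc{Owa}~$\mathcal{P}$}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dur}{dur}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\val}{val}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Dbl}{\mathsf{Double}}
\newcommand{\Avg}{\mathsf{Avg}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Polylogarithmic Approximation of Ordered Weighted\\ Averaging Regret over Arbitrary Matroids}
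\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ordered weighted averaging (OWA) combines the costs or the regrets of a solution under $K$ scenarios into one value. We study this criterion with non-increasing weights when the solutions are the bases of a matroid. Let $\kappa=w_1K\le K$, where $w_1$ is the largest weight. For regrets, the approximation ratios of Baak, Goerigk, Kasperski and Zieli\'nski are either linear in $\kappa$ or grow with the magnitude of the costs. We give a randomized polynomial-time algorithm with ratio $O(\log^3\kappa\,(\log\log\kappa)^2)$ for every matroid given by an independence oracle. The ratio drops to $O(\log^2\kappa/\log\log\kappa)$ for matroids given by a rational matrix, which include spanning trees, and to $O(\log\kappa/\log\log\kappa)$ when costs are aggregated. These bounds depend on $\kappa$ alone. In particular, min-max regret can be approximated within a polylogarithmic factor over every matroid.
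\end{abstract}

\section{Introduction}

When the costs in an optimization problem are uncertain, a common model lists $K$ possible cost vectors, called scenarios. A solution then has $K$ costs. It also has $K$ regrets, which measure how far it is from the optimum of each scenario. The \emph{Ordered Weighted Averaging} (OWA) criterion sorts such values and combines them using weights $w_1\ge\dots\ge w_K\ge0$ of total one. The number $\kappa=w_1K$ indicates how cautious the criterion is. It equals $1$ for the average and $K$ for the maximum.

Baak, Goerigk, Kasperski and Zieli\'nski~\cite{BGKZ} treat costs and regrets together by minimizing the OWA of $Cx-b$. The rows of $C$ are the scenarios, and $b$ is a vector of lower bounds on their optimal values. For $b=0$, their main result~\cite[Theorem~4]{BGKZ} gives the ratio
\begin{equation}\label{old}
O\Bigl(K^{1/p}\,\frac{\|w\|_{p/(p-1)}}{\|w\|_p}\,\min\{p,\log K\}\Bigr),\qquad p\in[1,\infty],
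\end{equation}
and hence $O(\min\{\kappa,\sqrt K,(\log K)/w_1\})$. For other vectors $b$, the bound~\eqref{old} is multiplied by $\|b\|_p+1$, and the assumption $\|Cx-b\|_p\ge1$ is needed~\cite[Theorem~5]{BGKZ}. These results rest on greedy algorithms of Bil\`o et al.~\cite{BCFFM} and are stated for matroids, shortest paths and Steiner trees. The path algorithm of~\cite{BCFFM} was later shown not to have the claimed guarantee~\cite{MOT}. We consider only matroids.

Costs are much better understood than regrets. For $b=0$, swap rounding approximates the min-max problem over a matroid within $O(\log K/\log\log K)$~\cite{CVZ}. This is nearly optimal: for spanning trees, no ratio $O(\log^{1-\eta}K)$ with $\eta>0$ is possible unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$ (see~\cite{KZ11} and~\cite[Theorem~2]{BGKZ}). For regrets, the factor $\|b\|_p+1$ is not bounded by any function of $K$. Solving the problem for the average scenario gives the ratio $\kappa$~\cite{BGKZ,KZ15}. For min-max regret this is the classical ratio $K$~\cite{ABV}, which scenario aggregation lowers to $\eta K$ for spanning trees and any fixed $\eta>0$~\cite{CG}.

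In this paper, we remove the dependence on $b$ and make the dependence on $\kappa$ polylogarithmic for all matroids. Table~\ref{tab} lists the results, and Theorem~\ref{main} is the main one. It is based on writing regret as a weighted sum of rank deficiencies. Single exchanges can keep the total weight of the nonzero deficiencies small, while rounding an average of bases can keep each deficiency small. Our main technical contribution is a recursion that interleaves the two operations and achieves both.

\begin{table}[ht]
\centering
\caption{Approximation ratios obtained in this paper, where $L=\lceil\log_2\kappa\rceil+32$.}\label{tab}
\begin{tabular}{llll}
Matroid & Vector $b$ & Ratio & \\ \hline
arbitrary & arbitrary & $O(L^3\log^2L)$ & Theorem~\ref{main}\\
given by a rational matrix & arbitrary & $O(L^2/\log L)$ & Theorem~\ref{main}\\
strongly base orderable & arbitrary & $O(L)$ & Theorem~\ref{sbo}\\
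arbitrary & $b=0$ & $O(L/\log L)$ & Theorem~\ref{zero}
\end{tabular}
\end{table}

We borrow several tools. The sparsification of weights and the guessing of thresholds follow Chakrabarty and Swamy~\cite{CS}, and Theorem~\ref{zero} is a short combination of their method with~\cite{CVZ}. We also use maximum entropy rounding~\cite{AGMOS,SV}, the log-concavity of matroid bases~\cite{ALOV,BH}, the Lov\'asz extension~\cite{Lov}, and the round-or-cut method~\cite{CFLP}.

Section~\ref{sec:prel} collects facts about OWA, matroids and moments. Section~\ref{sec:form} defines the problem and makes some reductions. The algorithms are given in Section~\ref{sec:alg}, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prel}

We write $[K]=\{1,\dots,K\}$ and $[u]_+=\max\{u,0\}$. The weights $w_1\ge\dots\ge w_K\ge0$ sum to one, and $w_k=0$ for $k>K$. Throughout the paper,
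\[
\kappa=w_1K,\qquad L=\lceil\log_2\kappa\rceil+32,\qquad \eps=2^{-L}.
\]
If $v\in\Rset^K_+$ has sorted components $v_{(1)}\ge\dots\ge v_{(K)}$, then $\OWA(v)=\sum_kw_kv_{(k)}$ and $\Top_\ell(v)=v_{(1)}+\dots+v_{(\ell)}$. Both functions are monotone, convex and positively homogeneous. Chebyshev's sum inequality and $\eps w_1\le1/K$ give
\begin{equation}\label{l1}
\eps w_1\|v\|_1\le\tfrac1K\|v\|_1\le\OWA(v)\le w_1\|v\|_1 .
\end{equation}
From now on, $\ell$ ranges over the powers of two in $[K]$. Let $\delta_\ell=w_\ell-w_{2\ell}$, so that $\sum_\ell\delta_\ell=w_1$, and let $N(v)=\sum_\ell\delta_\ell\Top_\ell(v)$.

\begin{prop}[cf.~\cite{CS}]\label{dyadic}
For every $v\in\Rset_+^K$ we have $N(v)\le\OWA(v)\le2N(v)$.
\end{prop}
\begin{proof}
We have $\OWA=\sum_{k\in[K]}(w_k-w_{k+1})\Top_k$, and $\Top_\ell\le\Top_k\le2\Top_\ell$ for $\ell\le k<2\ell$.
\end{proof}

Let $M$ be a matroid on $[n]$, $n\ge2$, with rank function $r$. We identify a base with its characteristic vector. The convex hull of the bases is
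\[
P=\{x\in\Rset^n: x([n])=r([n]),\ x(F)\le r(F)\text{ for all }F\subseteq[n]\}.
\]
See~\cite{Sch} for standard facts on matroids. We call $M$ \emph{linear} if it is given by the columns of a rational matrix. Otherwise it is given by an independence oracle.

\begin{prop}[\cite{Bru}]\label{brualdi}
For any bases $B,B'$ there is a bijection $\pi:B\setminus B'\to B'\setminus B$ such that $B-e+\pi(e)$ is a base for every $e\in B\setminus B'$.
\end{prop}

If $\pi$ can always be chosen so that performing any subset of these exchanges gives a base, then $M$ is \emph{strongly base orderable}. Uniform, partition and transversal matroids are examples. The next statement assembles known properties of maximum entropy distributions.

\begin{prop}\label{round}
Let $\bar x$ be the average of $k$ bases. There is a random base $B$ with $\E B=\bar x$ such that, for every $F\subseteq[n]$, the variable $D=r(F)-|B\cap F|$ and its mean $m$ satisfy:
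\begin{enumerate}
\item[(a)] $\E D^q\le q!\,m(1+m)^{q-1}$ for all integers $q\ge1$;
\item[(b)] if $M$ is linear, then $\ln\E\eu^{\theta D}\le m(\eu^\theta-1)$ for all $\theta\ge0$.
\end{enumerate}
The base can be sampled within total variation distance $\eta$ in time polynomial in the input size, $k$ and $1/\eta$.
\end{prop}
\begin{proof}
The minimal face of $P$ containing $\bar x$ is the base polytope of a matroid $M'$. This matroid is the direct sum of the minors of $M$ along a maximal chain of sets that are tight at $\bar x$, and it can be found in polynomial time. If $M$ is linear, represent $M'$ by an integer matrix $A$ of full row rank and put $\sigma(B)=\det(A_B)^2$. Otherwise put $\sigma(B)=1$. Let $\mu_u$ be the distribution on the bases of $M'$ that is proportional to $\sigma(B)\exp(u^TB)$, and let
\[
\varphi(u)=\ln\sum_B\sigma(B)\exp\bigl(u^T(B-\bar x)\bigr).
\]
Here $u$ ranges over the linear space parallel to the face. Every constraint that is not tight at $\bar x$ has slack at least $1/k$. So the face contains a relative ball of radius $1/(k\sqrt n)$ around $\bar x$, and $\varphi(u)\ge\|u\|_2/(k\sqrt n)$. Hence the convex function $\varphi$ has a minimizer $u^*$ with $\|u^*\|_2\le k\sqrt n\,\varphi(0)$, which is polynomially bounded. Since $\nabla\varphi(u)=\E_{\mu_u}B-\bar x$, the distribution $\mu_{u^*}$ has mean $\bar x$. We draw $B$ from it.

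Each $\mu_u$ can be sampled to any inverse polynomial accuracy in polynomial time. In the linear case this is done with determinants, and in general by the base exchange walk~\cite{ALOV}. A sample gives a stochastic gradient of norm at most $\sqrt n$, so stochastic gradient descent finds $u$ with $\E\varphi(u)-\varphi(u^*)\le\eta^2/2$ in polynomial time. The difference $\varphi(u)-\varphi(u^*)$ is the relative entropy of $\mu_{u^*}$ with respect to $\mu_u$. Pinsker's inequality now gives the claim on sampling.

(a) The generating polynomial of $\mu_{u^*}$ is Lorentzian. Hence the probabilities $\Pr[D=s]$ form a log-concave sequence without internal zeros (see~\cite{BH}, and~\cite{Yan} for this consequence). We compare $D$ with the geometric variable $Y$ on $\{0,1,\dots\}$ of mean $m$, as in~\cite{Whi}. We may assume $m>0$. By log-concavity, the integers $s$ with $\Pr[D=s]>\Pr[Y=s]$ form an interval. After subtracting a suitable affine function, $s^q$ is nonpositive on this interval and nonnegative outside it. The means are equal, so $\E D^q\le\E Y^q$. Finally, $\E Y^q=\sum_{l=1}^qs_{q,l}m^l$, where $s_{q,l}\le\binom{q-1}{l-1}q!$ is the number of surjections from $[q]$ to $[l]$.

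(b) By the Cauchy--Binet formula, $\E s^{|B\cap F|}=\det(sA_1+A_2)/\det(A_1+A_2)$, where $A_1,A_2$ are positive semidefinite and $A_1$ has rank at most $r(F)$. Simultaneous diagonalization shows that $|B\cap F|$ is distributed as a sum of $r(F)$ independent Bernoulli variables, some of which may be constant. The same is then true of $D$, and (b) follows.
\end{proof}

Drawing this base is called \emph{rounding} $\bar x$. We will apply rounding repeatedly and need to follow the moments.

\begin{definition}
A random variable $X\ge0$ is \emph{$\beta$-tame} if $\E X^q\le q!\,\beta^{q-1}\E X$ for all $q\in[L]$.
\end{definition}

\begin{prop}\label{tame}
Let $Y=m_0+X_1+\dots+X_k$ with a constant $m_0\ge0$, and let $m=\E Y$. Suppose that, given $X_1,\dots,X_{s-1}$, the variable $X_s$ is $\beta$-tame and has a nonrandom mean. Suppose that, given $Y$, the variable $X$ has mean $Y$ and is $A(1+Y)$-tame. Then $X$ is $A(1+m+L\beta)$-tame.
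\end{prop}
\begin{proof}
Expand $Y^q$ for $q\le L$. Each term defines a partition of $[q]$: the positions carrying the same $X_s$ form a block, and each position carrying $m_0$ is a singleton. By successive conditioning, the terms that define a given partition with block sizes $q_1,\dots,q_l$ have total expectation at most $m^l\beta^{q-l}\prod_sq_s!$. The sum of $\prod_sq_s!$ over all partitions into $l$ blocks is the Lah number $\binom{q-1}{l-1}q!/l!\le\binom{q-1}{l-1}L^{q-l}$. Thus $\E Y^q\le m(m+L\beta)^{q-1}$, and
\[
\E X^q\le q!\,A^{q-1}\E\bigl[Y(1+Y)^{q-1}\bigr]\le q!\,A^{q-1}m(1+m+L\beta)^{q-1}.\qedhere
\]
\end{proof}

Put $\theta_*=\ln(1+L/16)>1$, $H_1=16L$ and $H_2=2L/\theta_*=O(L/\log L)$.

\begin{prop}\label{tail}
Let $X\ge0$ be a random variable and $\nu\ge0$. Then $\E[X-H(1+\nu)]_+\le\eps\nu$ holds
\begin{enumerate}
\item[(a)] with $H=H_1$, if $\E X\le\nu$ and $X$ is $4(1+\nu)$-tame;
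\item[(b)] with $H=H_2$, if $\ln\E\eu^{\theta_*X}\le L\nu$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $s=H(1+\nu)$. In (a), the inequalities $[X-s]_+\le X^L/s^{L-1}$ and $L!\le L^{L-1}$ give the bound $4^{1-L}\nu$. In (b), the inequality $[X-s]_+\le\eu^{-\theta_*s}(\eu^{\theta_*X}-1)$ gives the bound $\eu^{-2L(1+\nu)}(\eu^{L\nu}-1)\le L\eu^{-2L}\nu$. Both are at most $\eps\nu$.
\end{proof}

\section{Problem formulation}\label{sec:form}

The scenarios $c_1,\dots,c_K$ are the rows of a nonnegative matrix $C$. After scaling, $C$ is integral, with largest entry $c_{\max}$. Let $\mathrm{opt}_i$ be the minimum cost of a base under $c_i$. Given $b$ with $0\le b_i\le\mathrm{opt}_i$, we consider the problem
\[
\text{\OwaP}:\qquad \min\{\OWA(CB-b): B\text{ is a base of }M\}.
\]
A randomized $\alpha$-approximation algorithm runs in polynomial time and returns an $\alpha$-approximate base with probability at least $1/2$.

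For $x\in P$, let $R_i(x)=c_i^Tx-\mathrm{opt}_i$ be the regret under $c_i$. Regret is the hardest choice of $b$.

\begin{prop}\label{reduce}
If a base $B$ minimizes $\OWA(R(\cdot))$ within a factor $\alpha$, then $B$ is an $(\alpha+1)$-approximate solution to \OwaP{} for every $b$.
\end{prop}
\begin{proof}
We have $CB-b=R(B)+u$ for a fixed vector $u\ge0$. For any base $B'$,
\[
\OWA(R(B)+u)\le\alpha\OWA(R(B'))+\OWA(u)\le(\alpha+1)\OWA(R(B')+u).\qedhere
\]
\end{proof}

We next recall the description of regret that underlies the greedy algorithm. Let $t_1<\dots<t_s$ be the distinct entries of $c_i$. For each $k<s$, create a \emph{level} $j$ with the set $F_j=\{e:c_{ie}\le t_k\}$ and the \emph{width} $y_j=t_{k+1}-t_k$. Let $J_i$ be the set of these levels, and let $J$ be the disjoint union of $J_1,\dots,J_K$. The \emph{deficiency} of $x\in P$ at level $j$ is $d_j(x)=r(F_j)-x(F_j)\ge0$. We have $c_i^Tx=t_sr([n])-\sum_{j\in J_i}y_jx(F_j)$, and the greedy base for $c_i$ has deficiency zero on $J_i$. Therefore
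\begin{equation}\label{levels}
R_i(x)=\sum_{j\in J_i}y_jd_j(x).
\end{equation}
The \emph{support} of a base is $S(B)=\{j\in J:d_j(B)>0\}$. For $V\subseteq J$, the vector $a(V)\in\Rset^K_+$ has the components $a_i(V)=\sum_{j\in V\cap J_i}y_j$.

Finally, we guess a coarse description of an optimal solution. Let $v^*$ be the regret vector of an optimal base, or its cost vector when we treat $b=0$ directly. We may assume $v^*\ne0$, since otherwise a base of minimum average cost is optimal. Let $\tau_\ell$ be the least number $2^k$, $k\in\mathbb Z$, that is at least $\Top_\ell(v^*)/\ell$. Put $Z=\sum_\ell\delta_\ell\ell\tau_\ell$.

\begin{prop}[cf.~\cite{CS}]\label{guess}
The sequence $(\tau_\ell)$ belongs to an explicit list of $O(K\log(2nc_{\max}))$ sequences, and
\[
Z/2\le\OWA(v^*)\le2Z,\qquad \sum_{i:\,v_i^*>\tau_\ell}v^*_i\le\ell\tau_\ell\quad\text{for all }\ell.
\]
\end{prop}
\begin{proof}
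We have $1\le\tau_1\le2nc_{\max}$ and $\tau_{2\ell}\in\{\tau_\ell,\tau_\ell/2\}$, which gives the list. The bounds on $\OWA(v^*)$ follow from $N(v^*)\le Z\le2N(v^*)$ and Proposition~\ref{dyadic}. Fewer than $\ell$ components of $v^*$ exceed $\tau_\ell$, so their sum is at most $\Top_\ell(v^*)$.
\end{proof}

Each algorithm below is run for all sequences on the list, with the time limit that is valid for the correct one, and the best base is returned. We may therefore assume that $(\tau_\ell)$ and $Z$ are known.

\section{Robust matroidal problems with the OWA criterion}\label{sec:alg}

We begin with $b=0$, where one rounding suffices. Sections~\ref{sec:pen}--\ref{sec:main} deal with regrets.

\subsection{The case of $b=0$}

\begin{thm}\label{zero}
For $b=0$ and every matroid, \OwaP{} has a randomized $O(L/\log L)$-approximation algorithm.
\end{thm}
\begin{proof}
Compute $x\in P$ such that
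\[
\OWA(Cx)\le2Z,\qquad \sum_{i\in[K]}\ \sum_{e:\,c_{ie}>\tau_\ell}c_{ie}x_e\le\ell\tau_\ell\quad\text{for all }\ell.
\]
An optimal base satisfies these constraints by Proposition~\ref{guess}. Swap rounding~\cite{CVZ} gives a base $B$ with $\E B=x$ and $\Pr[F\subseteq B]\le\prod_{e\in F}x_e$ for all $F$. Consequently, $\ln\E\exp(\theta u^TB)\le(\eu^\theta-1)u^Tx$ for $u\in[0,1]^n$ and $\theta\ge0$.

Let $Y_{i\ell}$ be the cost under $c_i$ of the elements $e\in B$ with $c_{ie}\le\tau_\ell$. Apply Proposition~\ref{tail}(b) to $Y_{i\ell}/\tau_\ell$ with $\nu=c_i^Tx/\tau_\ell$. It gives $\E[Y_{i\ell}-H_2(\tau_\ell+c_i^Tx)]_+\le\eps c_i^Tx$. Adding the remaining elements, we obtain
\[
\E\,\Top_\ell(CB)\le\ell\tau_\ell+H_2\bigl(\ell\tau_\ell+\Top_\ell(Cx)\bigr)+\eps\|Cx\|_1.
\]
Multiply by $\delta_\ell$, sum over $\ell$ and use~\eqref{l1}. This yields $\E N(CB)\le3(H_2+1)Z$, and Markov's inequality completes the proof.
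\end{proof}

This ratio is asymptotically smaller than~\eqref{old} for every $p$. For $p\ge2$, the expression in~\eqref{old} is at least $K^{1/p}\min\{p,\log K\}=\Omega(\log K)$. For $p\le2$ it is $\Omega(\sqrt\kappa)$, because $\|w\|_{p/(p-1)}\ge w_1$ and $\|w\|_p\le K^{1/p-1/2}\sqrt{w_1}$.

\subsection{Penalty functions and local search}\label{sec:pen}

The last proof bounds the rounding error in terms of the cost, which can be far larger than the regret. For regrets we use~\eqref{levels} instead, and control the width of the support and the size of the deficiencies separately. From now on, $B^*$ minimizes $\OWA(R(\cdot))$ and $R^*=R(B^*)=v^*$.

Let $\Lambda\ge8$ be an integer, to be chosen later. Put $g(u)=0$ for $u<0$ and $g(u)=\min\{1,\eps2^{\lfloor u\rfloor}\}$ for $u\ge0$, and let $h(u)=\int_0^ug$. For integers $t\ge0$, define
\[
G_t(s)=\sum_\ell\delta_\ell\Lambda\tau_\ell\,h\Bigl(\frac{s}{\Lambda\tau_\ell}-t\Bigr),\qquad
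\Phi_t(a)=\sum_{i\in[K]}G_t(a_i),
\]
\[
\Gamma_t(a)=7Z+\frac4\Lambda\bigl(\Phi_t(a)-\Phi_{t+1}(a)\bigr).
\]
The value $G_t(s)$ is convex and nondecreasing in $s$, and convex and non-increasing in $t$. Also $G_t(0)=0$ and $\eps w_1s\le G_0(s)\le w_1s$ for $s\ge0$. We write $G_t'$ for the right derivative. Since $h(u)\ge[u-L]_+$ and $\Top_\ell(a)\le\ell s+\sum_i[a_i-s]_+$ for every $s$, the choice $s=(L+t)\Lambda\tau_\ell$ gives
\begin{equation}\label{NPhi}
N(a)\le(L+t)\Lambda Z+\Phi_t(a).
\end{equation}

\begin{prop}\label{growth}
For every $a\in\Rset^K_+$ we have $\sum_iR_i^*\,G_t'(a_i+R_i^*)\le\Gamma_t(a)$.
\end{prop}
\begin{proof}
Fix $\ell$, and let $u_i=a_i/(\Lambda\tau_\ell)-t$. The coefficient of $\delta_\ell$ on the left is $\sum_iR_i^*g(u_i+R_i^*/(\Lambda\tau_\ell))$. By Proposition~\ref{guess}, the terms with $R^*_i>\tau_\ell$ sum to at most $\ell\tau_\ell$. Since $g(u+1)\le2g(u)+\eps$ for all $u$, every other term is at most
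\[
R_i^*g(u_i+1)\le R_i^*\bigl(4g(u_i-1)+3\eps\bigr)\le4\tau_\ell\bigl(h(u_i)-h(u_i-1)\bigr)+3\eps R_i^*.
\]
The left side is thus at most $Z+\frac4\Lambda(\Phi_t(a)-\Phi_{t+1}(a))+3\eps w_1\|R^*\|_1$. The last term is at most $6Z$ by~\eqref{l1}.
\end{proof}

For $V\subseteq J$, write $\Phi_t(V)$ and $\Gamma_t(V)$ for the values at $a(V)$. In the following two definitions $t$ is fixed and omitted from the notation. For $U,V\subseteq J$, $d\in\Rset_+^J$ and $x\in P$, let
\begin{align*}
\Psi_U(d)&=\int_0^\infty\bigl(\Phi_t(U\cup\{j:d_j>s\})-\Phi_t(U)\bigr)\,ds,\\
I_V(x)&=\sum_{i\in[K]}G_t'(a_i(V))\sum_{j\in V\cap J_i}y_jd_j(x).
\end{align*}
The function $I_V$ is affine. The function $\Psi_U$ is a Lov\'asz extension~\cite{Lov}. It is positively homogeneous, it depends only on the coordinates outside $U$, and
\begin{equation}\label{layer}
\Psi_U(d(B))\ge\Phi_t(U\cup S(B))-\Phi_t(U)\qquad\text{for every base }B,
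\end{equation}
because $d(B)$ is integral.

\begin{prop}\label{lovasz}
The function $\Psi_U$ is concave. If $V\supseteq U\cup\supp d$, then there are numbers $\phi_j$, $j\in V$, with $0\le\phi_j\le y_jG_t'(a_i(V))$ for $j\in V\cap J_i$, such that
\[
\Psi_U(d)=\sum_{j\in V}\phi_jd_j,\qquad \Psi_U(d')\le\sum_{j\in V}\phi_jd_j'+\Psi_V(d')\quad\text{for all }d'\in\Rset^J_+.
\]
\end{prop}
\begin{proof}
Add the levels of $J\setminus U$ to $U$ in some order. Let $\phi_j$ be the increase of $\Phi_t$ caused by $j$, and let $\phi_j=0$ on $U$. By the convexity of $G_t$, we have $\Phi_t(U\cup W)-\Phi_t(U)\le\sum_{j\in W}\phi_j$ for every $W$, with equality if $W\setminus U$ is an initial segment. Integration gives $\Psi_U(d)\le\sum_j\phi_jd_j$, with equality if $d$ is non-increasing along the order. So $\Psi_U$ is a minimum of linear functions and is concave.

Now order $V\setminus U$ by non-increasing $d_j$, and continue with $J\setminus V$ by non-increasing $d'_j$. The numbers $\phi_j$, $j\in V$, do not depend on $d'$ and satisfy the stated bounds. The vector $d$ is non-increasing along this order, and $\sum_{j\notin V}\phi_jd'_j=\Psi_V(d')$.
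\end{proof}

\begin{prop}\label{exchange}
Let $B$ be a base and $V\supseteq S(B)$. Let $B_e=B-e+\pi(e)$, $e\in B\setminus B^*$, be the bases given by Proposition~\ref{brualdi} for $B$ and $B^*$. Then
\[
I_V(B^*)+\sum_e\Psi_V(d(B_e))\le\Gamma_t(V).
\]
\end{prop}
\begin{proof}
The map $d$ is affine, so
\begin{equation}\label{sumd}
\sum_e\bigl(d(B_e)-d(B)\bigr)=d(B^*)-d(B).
\end{equation}
For $j\notin V$ we have $d_j(B)=0$, and hence $d_j(B_e)\in\{0,1\}$. Let $a=a(V)$ and $s_{ie}=\sum_{j\in J_i\setminus V}y_jd_j(B_e)$. By~\eqref{sumd}, $\sum_es_{ie}=\sum_{j\in J_i\setminus V}y_jd_j(B^*)\le R_i^*$. Therefore
\[
\Psi_V(d(B_e))=\sum_i\bigl(G_t(a_i+s_{ie})-G_t(a_i)\bigr)\le\sum_is_{ie}G_t'(a_i+R_i^*).
\]
Sum over $e$ and add $I_V(B^*)$. By~\eqref{levels} the result is at most $\sum_iR_i^*G'_t(a_i+R_i^*)$, and Proposition~\ref{growth} applies.
\end{proof}

Local search now gives a base with a narrow support, although its deficiencies may be large.

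\begin{prop}\label{start}
A base $B_0$ with $\Phi_0(S(B_0))\le28Z$ and $\eps w_1\|R(B_0)\|_1\le28Z$ can be found in polynomial time.
\end{prop}
\begin{proof}
Take $t=0$ and let $\Psi(B)=\Psi_\emptyset(d(B))$. By~\eqref{layer} and the bounds on $G_0$,
\[
\Phi_0(S(B))\le\Psi(B),\qquad \eps w_1\|R(B)\|_1\le\Psi(B)\le w_1\|R(B)\|_1.
\]
It is thus enough to reach $\Psi(B)\le28Z$. Apply Proposition~\ref{lovasz} with $U=\emptyset$, $V=S(B)$ and $d=d(B)$. Together with~\eqref{sumd}, Proposition~\ref{exchange} and $\Lambda\ge8$, it gives
\[
\sum_e\bigl(\Psi(B_e)-\Psi(B)\bigr)\le I_V(B^*)-\Psi(B)+\sum_e\Psi_V(d(B_e))\le\Gamma_0(V)-\Psi(B)\le7Z-\tfrac12\Psi(B).
\]
As long as $\Psi(B)>28Z$, the best single exchange therefore multiplies $\Psi$ by at most $1-1/(4n)$. A base of minimum average cost has $\Psi\le w_1\|R^*\|_1\le2\kappa Z$. Starting from it, $O(nL)$ exchanges suffice.
\end{proof}

For strongly base orderable matroids, the same search can be applied to the regrets themselves.

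\begin{thm}\label{sbo}
If $M$ is strongly base orderable, then \OwaP{} has a deterministic $O(L)$-approximation algorithm for every $b$.
\end{thm}
\begin{proof}
Take $\Lambda=8$, and choose $\pi$ so that every subset of the exchanges gives a base. Fix $i$ and let $s=R_i(B)$. Let $u$ be the total decrease over the exchanges that lower $R_i$. Performing exactly these exchanges shows that $u\le s$. The other exchanges have total increase $R_i^*-s+u\le R_i^*$. By convexity,
\[
\sum_e\bigl(G_0(R_i(B_e))-G_0(s)\bigr)\le(R_i^*-s+u)G_0'(s+R_i^*)-u\frac{G_0(s)}s\le R_i^*G_0'(s+R_i^*)-G_0(s),
\]
where $G_0(s)/s$ is read as $0$ if $s=0$. Sum over $i$ and use Proposition~\ref{growth}. The changes of $\Phi_0(R(B))$ under the exchanges then add up to at most $7Z-\frac12\Phi_0(R(B))$. As in Proposition~\ref{start}, local search reaches $\Phi_0(R(B))\le28Z$. By~\eqref{NPhi}, $N(R(B))\le(8L+28)Z$, and Proposition~\ref{reduce} completes the proof.
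\end{proof}

\subsection{Randomized exchange schemes}

For other matroids, we lower the deficiencies of $B_0$ by moving randomly towards a fractional point. Fix a rational point
\[
x\in Q=\{x\in P:\OWA(R(x))\le2Z\},
\]
and let $\gamma$ be the largest power of two not exceeding $1/(nL^2)$. A \emph{scheme} is a randomized procedure. It takes a base $B$ and a set $V\supseteq S(B)$, and it either returns a base or aborts. The index $t$ stays fixed during a call. Until Section~\ref{sec:main}, we assume that rounding is performed exactly.

The basic scheme $\Step$ solves the linear program
\begin{equation}\label{lp}
\val(x)=\min\Bigl\{\sum_{B'}p_{B'}\Psi_V(d(B')):\ \sum_{B'}p_{B'}(B'-B)=x-B,\ p\ge0\Bigr\},
\end{equation}
where $B'$ ranges over the bases that differ from $B$ by one exchange. By Proposition~\ref{brualdi} and convexity, the program is feasible for every $x\in P$. Any solution has $\sum p_{B'}=\sum_{e\in B}(1-x_e)\le n$. The scheme then tests whether
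\begin{equation}\label{test}
I_V(x)+\val(x)\le\Gamma_t(V).
\end{equation}
If the test fails, it aborts. Otherwise it returns each $B'$ with probability $\gamma p_{B'}$, and $B$ with the remaining probability.

\begin{prop}\label{cut}
If~\eqref{test} fails, then we can compute a linear inequality that is satisfied by $B^*$ and violated by $x$. Its encoding length is polynomially bounded, independently of $x$.
\end{prop}
\begin{proof}
By Proposition~\ref{exchange}, \eqref{test} holds with $B^*$ in place of $x$. Let $u$ be a basic optimal dual solution of~\eqref{lp}. The dual constraints do not involve $x$. We have $u^T(x'-B)\le\val(x')$ for all $x'\in P$, with equality at $x$. So $I_V(x')+u^T(x'-B)\le\Gamma_t(V)$ is the required inequality in the variable $x'$.
\end{proof}

From a scheme $\mathcal T$ we form new schemes in two ways.
\begin{itemize}
\item $\Dbl(\mathcal T)$ computes $B^1=\mathcal T(B,V)$ and returns $\mathcal T(B^1,V\cup S(B^1))$.
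\item $\Avg_k(\mathcal T)$ computes $B^s=\mathcal T(B,V\cup S(B^1)\cup\dots\cup S(B^{s-1}))$ for $s=1,\dots,k$. It returns the rounding of $(B^1+\dots+B^k)/k$.
\end{itemize}
The \emph{duration} and the \emph{load} of a scheme are defined as follows.
\[
\begin{array}{c|ccc}
&\Step&\Dbl(\mathcal T)&\Avg_k(\mathcal T)\\ \hline
\dur&\gamma&2\dur(\mathcal T)&\dur(\mathcal T)\\
\load&\gamma&\load(\mathcal T)+\dur(\mathcal T)&\load(\mathcal T)+(k-1)\dur(\mathcal T)
\end{array}
\]
The duration measures how far the scheme moves towards $x$, and it never exceeds the load. Averaging adds little to the load when the duration is small.

A \emph{trial} with a scheme $\mathcal S$ starts from $B_0$ and $V_0=S(B_0)$. In round $t=1,\dots,2L$, it uses the index $t$ and computes
\[
B_t=\mathcal S(B_{t-1},V_{t-1}),\qquad V_t=V_{t-1}\cup S(B_t).
\]
Let $\mathcal E$ be the event that no step aborts. The next result shows that the growth of the supports is governed by the load, regardless of the number of steps.

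\begin{prop}\label{support}
If $\Lambda\ge8\load(\mathcal S)$, then $\E[\ok\,N(a(V_{2L}))]\le8L\Lambda Z$.
\end{prop}
\begin{proof}
Modify the process so that a step whose test fails returns its input base. Nothing changes on $\mathcal E$, so it suffices to bound $\E N(a(V_{2L}))$ for the modified process.

Fix a round $t$ and condition on the earlier rounds. The tree of calls in this round has a fixed shape. Let $\bar\Gamma$ be the maximum of $\E\Gamma_t(V)$ over its calls of $\Step$, where $V$ is the input set of the call.

Consider any call in the tree, with scheme $\mathcal T$, input $(B,V)$ and output $B'$. Let $\omega>0$ be a constant. Let $U\subseteq V$ and $z\in\Rset^J_+$ with $\supp z\subseteq V$ be determined before the call. We claim that
\begin{equation}\label{claim}
\E\Psi_U(z+\omega d(B'))\le\E\Psi_U(z+\omega d(B))+\omega\bar\Gamma\dur(\mathcal T).
\end{equation}
The proof is by induction on $\mathcal T$. For $\Step$, Proposition~\ref{lovasz} with $d=z+\omega d(B)$ bounds the increase of $\Psi_U$ by
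\[
\omega\sum_{j\in V}\phi_j\bigl(d_j(B')-d_j(B)\bigr)+\omega\Psi_V(d(B')).
\]
If the test is passed, the conditional mean of $d(B')-d(B)$ is $\gamma(d(x)-d(B))\le\gamma d(x)$. So the conditional mean of the increase is at most $\omega\gamma(I_V(x)+\val(x))\le\omega\gamma\Gamma_t(V)$. If the test fails, the increase is $0\le\omega\gamma\Gamma_t(V)$. For $\Dbl$, apply the claim to the two subcalls in turn. For $\Avg_k$, apply it to the $s$-th subcall with the constant $\omega/k$ and the vector
\[
z+\frac\omega k\bigl(d(B^1)+\dots+d(B^{s-1})+(k-s)d(B)\bigr),
\]
which is supported in the input set of that subcall. The $k$ inequalities telescope to~\eqref{claim} with the average of $B^1,\dots,B^k$ in place of $B'$. Rounding preserves the mean and $\Psi_U$ is concave, so Jensen's inequality finishes the induction.

Taking $U=V$, $z=0$ and $\omega=1$ in~\eqref{claim}, and using~\eqref{layer}, we get
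\begin{equation}\label{incr}
\E\bigl[\Phi_t(V\cup S(B'))-\Phi_t(V)\bigr]\le\bar\Gamma\dur(\mathcal T).
\end{equation}
Now fix a call of $\Step$ with input set $V$. List, in the order of execution, the earlier siblings of this call and of its ancestors. The input set of each listed call is the union of $V_{t-1}$ and the supports of the outputs of the previously listed calls. Adding the supports of all these outputs gives $V$. By the definition of the load, the listed calls have total duration at most $\load(\mathcal S)\le\Lambda/8$. Hence~\eqref{incr} telescopes to
\[
\E\Phi_t(V)\le\Phi_t(V_{t-1})+\bar\Gamma\Lambda/8 .
\]
Let $\Delta=\Phi_{t-1}(V_{t-1})-\Phi_t(V_{t-1})$. Convexity in $t$ gives $\Phi_t(V_{t-1})-\Phi_{t+1}(V_{t-1})\le\Delta$, and monotonicity gives $\Phi_{t+1}(V)\ge\Phi_{t+1}(V_{t-1})$. By the definition of $\Gamma_t$,
\[
\bar\Gamma\le7Z+\frac4\Lambda\Bigl(\Delta+\frac{\bar\Gamma\Lambda}8\Bigr),\qquad\text{that is,}\qquad\bar\Gamma\le14Z+\frac{8\Delta}\Lambda.
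\]
Applying~\eqref{incr} to the whole round, we obtain
\[
\E\Phi_t(V_t)\le\Phi_t(V_{t-1})+\bar\Gamma\Lambda/8\le\Phi_{t-1}(V_{t-1})+2\Lambda Z.
\]
Summing over the rounds gives $\E\Phi_{2L}(V_{2L})\le28Z+4L\Lambda Z$. The proposition follows from~\eqref{NPhi}.
\end{proof}

\subsection{Bounding the deficiencies}

We now construct schemes that have small load and also make the deficiencies small. Put
\[
\nu_j=d_j(x)+\eps d_j(B_0),\qquad j\in J.
\]

\begin{prop}\label{height}
There are a scheme $\mathcal S$ with polynomially many calls and a rule that computes a base $\hat B$ from a completed trial, such that $S(\hat B)\subseteq V_{2L}$ and
\begin{equation}\label{hb}
\E\bigl[\ok\,[d_j(\hat B)-H(1+\nu_j)]_+\bigr]\le\eps\nu_j\qquad\text{for all }j\in J.
\end{equation}
The shape of $\mathcal S$ depends only on $n$ and $L$, and we can take
\begin{enumerate}
\item[(a)] $H=H_1$ and $\load(\mathcal S)=O(L\log^2L)$ for every matroid;
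\item[(b)] $H=H_2$ and $\load(\mathcal S)\le7$ for linear matroids.
\end{enumerate}
\end{prop}
\begin{proof}
This time, modify the process so that all tests are ignored. Again nothing changes on $\mathcal E$, so it suffices to prove~\eqref{hb} for the modified process without the indicator. By induction, the output of a scheme $\mathcal T$ on any input $(B,V)$ has mean $\rho B+(1-\rho)x$, where
\[
\rho=(1-\gamma)^{\dur(\mathcal T)/\gamma}\le\eu^{-\dur(\mathcal T)}.
\]
In particular, the mean does not depend on $V$. Fix a level $j$ and put $\xi=d_j(x)$. Let $D$ be the deficiency of the output at $j$, and let $m=\rho d_j(B)+(1-\rho)\xi$ be its mean. Write $D_t=d_j(B_t)$.

\medskip
(a) Say that $\mathcal T$ has \emph{spread} $A$ if $D$ is $A(1+m)$-tame for every input and every index $t$. Every scheme has spread $n$, since $D\le n$. If $\mathcal T$ has spread $A$, then
\begin{equation}\label{spread}
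\Dbl(\mathcal T)\text{ has spread }A(1+LA),\qquad\Avg_k(\mathcal T)\text{ has spread }1+LA/k.
\end{equation}
For $\Dbl(\mathcal T)$, let $D'$ be the deficiency after the first subcall, and let $\rho$ refer to $\mathcal T$. The final deficiency has conditional mean $Y=\rho D'+(1-\rho)\xi$. With $m=\E Y$, the variable $\rho D'$ is $A(1+m)$-tame, because $\rho(1+\E D')\le1+m$. So Proposition~\ref{tame} gives the first claim. For $\Avg_k(\mathcal T)$, each $d_j(B^s)/k$ has mean $m/k$ and is $A(1+m)/k$-tame, given the earlier subcalls. Propositions~\ref{round}(a) and~\ref{tame} give the second claim.

Let $s_0=\lceil\log_Ln\rceil$ and $s_1=\lceil\log_2(10L)\rceil$. Build $\mathcal S$ from $\Step$ in three stages.
\begin{enumerate}
\item Apply $\Dbl$ until the duration lies in $\bigl(1/(2s_0L^2),\,1/(s_0L^2)\bigr]$.
\item Apply $\Avg_{L^2}$ exactly $s_0$ times.
\item While the duration is below $\ln(12L)$, apply $\Dbl$ once and then $\Avg_{2L}$ exactly $s_1$ times.
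\end{enumerate}
By~\eqref{spread}, the spread after Stage~2 is at most $n/L^{s_0}+L/(L-1)\le3$. In Stage~3, doubling raises it to at most $10L$, and averaging brings it back to at most $2+10L/2^{s_1}\le3$. Thus $\mathcal S$ has spread $3$ and $\rho\le1/(12L)$.

The final duration $T$ is less than $2\ln(12L)$. The basic step and the doublings contribute $T$ to the load. Stage~2 contributes at most $1$, and the averaging in Stage~3 at most $4Ls_1T$. So the load is $O(L\log^2L)$. Stage~1 makes at most $1/\gamma$ steps, and Stage~2 multiplies their number by $L^{2s_0}\le(nL)^2$. Stage~3 has $O(\log(s_0L))$ iterations, each of which multiplies the number by $2^{O(\log^2L)}$. Since $s_0=O(\log n)$ and $L=O(\log 2K)$, this last stage contributes a factor $(nK)^{o(1)}$. The number of calls is therefore polynomial.

We have $\E D_t\le\xi+\rho^tD_0$. We claim that $D_t$ is $\beta_t$-tame for $\beta_t=4(1+\xi)+2^{-t}D_0$. This is clear for the constant $D_0$. For $t\ge1$, Proposition~\ref{tame} gives the parameter
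\[
3\bigl(1+\E D_t+L\rho\beta_{t-1}\bigr)\le3(1+\xi)+3\cdot12^{-t}D_0+\beta_{t-1}/4\le\beta_t.
\]
Take $\hat B=B_{2L}$. Then $d_j(\hat B)$ has mean at most $\nu_j$ and is $4(1+\nu_j)$-tame, so Proposition~\ref{tail}(a) gives~\eqref{hb}.

\medskip
(b) Let $\chi_A(\theta)=\theta/(1-A\theta)$. Note that $\eu^\theta-1\le\chi_1(\theta)$ for $0\le\theta<1$, and
\begin{equation}\label{moebius}
\chi_A(\lambda\chi_{A'}(\theta))=\lambda\chi_{A'+\lambda A}(\theta)\qquad\text{for }0\le\theta<1/(A'+\lambda A).
\end{equation}
Say that $\mathcal T$ has \emph{scale} $A$ if $\ln\E\eu^{\theta D}\le m\chi_A(\theta)$ for $0\le\theta<1/A$, for every input and every index $t$.

The scheme $\Step$ has scale $1$. Indeed, if $d_j(B)=0$, then $D$ is a Bernoulli variable. Otherwise $m\ge1/2$ and $|D-d_j(B)|\le1$, so Hoeffding's lemma gives $\ln\E\eu^{\theta D}\le\theta m+\theta^2/2\le m\chi_1(\theta)$. Suppose that $\mathcal T$ has scale $A$. Conditioning on the first subcall and using~\eqref{moebius} with $\lambda=\rho$ and $A'=A$ shows that $\Dbl(\mathcal T)$ has scale $2A$. For $\Avg_k(\mathcal T)$, Proposition~\ref{round}(b) and successive conditioning give
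\[
\ln\E\eu^{\theta D}\le km\,\chi_A(\chi_1(\theta)/k)=m\chi_{1+A/k}(\theta),
\]
so it has scale $1+A/k$.

Build $\mathcal S$ from $\Step$ by repeating the operation $\mathcal T\mapsto\Avg_4(\Dbl(\mathcal T))$ until the duration is $1$. The operation preserves scale $2$ and adds $7\dur(\mathcal T)$ to the load. Hence $\load(\mathcal S)\le7$, and there are $\gamma^{-3}$ steps. Since $\rho\le1/\eu$, and $\chi_2(\theta)\le4\theta/3$ for $\theta\le1/8$, we have
\[
\ln\E[\eu^{\theta D_t}\mid\text{earlier rounds}]\le\theta D_{t-1}/2+2\theta\xi\qquad\text{for }0\le\theta\le1/8.
\]
Apply this for $t=2L,\dots,1$ to the expectation of $\exp(\frac1{16}\sum_{t=L+1}^{2L}D_t)$. The coefficient of the variable being eliminated never exceeds $1/8$, and the final coefficient of $D_0$ is at most $2^{-L}$. Thus
\[
\ln\E\exp\Bigl(\frac1{16}\sum_{t=L+1}^{2L}D_t\Bigr)\le\eps D_0+\frac{L\xi}2\le L\nu_j.
\]
Let $\hat B$ be the rounding of $(B_{L+1}+\dots+B_{2L})/L$. A deficiency with mean zero vanishes, so $S(\hat B)\subseteq V_{2L}$. Since $\eu^{\theta_*}-1=L/16$, Proposition~\ref{round}(b) gives $\ln\E\exp(\theta_*d_j(\hat B))\le L\nu_j$. Now~\eqref{hb} follows from Proposition~\ref{tail}(b).
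\end{proof}

\subsection{The case of arbitrary $b$}\label{sec:main}

\begin{thm}\label{main}
Let $L=\lceil\log_2(w_1K)\rceil+32$. For all non-increasing weights and every $b$, the \OwaP{} problem has a randomized approximation algorithm with ratio
\begin{enumerate}
\item[(a)] $O(L^3\log^2L)$ for every matroid given by an independence oracle;
\item[(b)] $O(L^2/\log L)$ for every matroid given by a rational matrix.
\end{enumerate}
\end{thm}
\begin{proof}
Take $\mathcal S$ and $H$ from Proposition~\ref{height}, put $\Lambda=8\lceil\load(\mathcal S)\rceil$, and compute $B_0$ by Proposition~\ref{start}. Call a base \emph{good} if $\OWA(R(B))\le34HL\Lambda Z$. By Propositions~\ref{reduce} and~\ref{guess}, a good base is $O(HL\Lambda)$-approximate. This is the stated ratio in both cases.

Consider a trial for some $x\in Q$, and let $\bar R=R(x)+\eps R(B_0)$. Then $\bar R_i=\sum_{j\in J_i}y_j\nu_j$ and
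\[
\OWA(\bar R)\le2Z+\eps w_1\|R(B_0)\|_1\le30Z.
\]
On $\mathcal E$, the deficiencies of $\hat B$ vanish outside $V_{2L}$. So~\eqref{levels} gives
\[
R_i(\hat B)\le H\bigl(a_i(V_{2L})+\bar R_i\bigr)+X_i,\qquad X_i=\sum_{j\in J_i}y_j[d_j(\hat B)-H(1+\nu_j)]_+.
\]
By~\eqref{hb} and~\eqref{l1}, $\E[\ok\OWA(X)]\le\eps w_1\|\bar R\|_1\le30Z$. Together with Propositions~\ref{dyadic} and~\ref{support}, this yields
\[
\E[\ok\OWA(R(\hat B))]\le H(16L\Lambda Z+30Z)+30Z\le17HL\Lambda Z.
\]
By Markov's inequality, with probability at least $1/2$ the trial either aborts or returns a good base. A trial contains polynomially many roundings. By Proposition~\ref{round}, they can be carried out in polynomial time with total variation errors that sum to at most $1/4$. The implemented trial therefore aborts or returns a good base with probability at least $1/4$.

It remains to choose $x$, for which we run the ellipsoid method. If the queried point $x$ is not in $Q$, we answer with a violated constraint of $Q$. Such a constraint is found by submodular function minimization or by sorting $R(x)$. If $x\in Q$, we repeat independent trials until one aborts or returns a good base. After an abort, we answer with the inequality of Proposition~\ref{cut}. When a good base is found, we stop.

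All answers are satisfied by $B^*$ and have polynomially bounded encoding length. If every query is answered by a violated inequality of bounded encoding length, then after polynomially many queries the ellipsoid method has collected an infeasible system~\cite[Chapter~6]{GLS}. This cannot happen here, so a good base is found earlier. Each query needs at most four trials in expectation. Stopping after twice the resulting bound on the expected running time gives success probability at least $1/2$.
\end{proof}

Choosing $w=(1,0,\dots,0)$ and $b_i=\mathrm{opt}_i$, we obtain the following.

\begin{cor}
Min-max regret with $K$ scenarios has a randomized $O(\log^3K\,(\log\log K)^2)$-approximation algorithm over the bases of any matroid. For spanning trees, the ratio is $O(\log^2K/\log\log K)$.
\end{cor}

\section{Conclusions}\label{sec:concl}

We have shown that OWA optimization with non-increasing weights over a matroid is approximable within a polylogarithmic function of $w_1K$, for costs, for regrets, and for every vector $b$ between them. For matroids, this settles up to logarithmic factors the case $w_1=\Theta(1/\sqrt K)$ singled out in~\cite{BGKZ}, where the earlier ratio was $O(\sqrt K)$ even for $b=0$. The algorithm of Theorem~\ref{main} has large constants, and we make no claim about its practical performance.

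Some gaps remain. As functions of $\kappa$, the ratios of Theorems~\ref{zero} and~\ref{sbo} are close to the lower bound of~\cite{KZ11} for spanning trees, but those of Theorem~\ref{main} are not. We do not know whether regret can be approximated within $O(L)$ over every matroid. The difference between the two parts of Theorem~\ref{main} comes only from Proposition~\ref{round}. An efficient rounding with property~(b) for all matroids would therefore extend the ratio $O(L^2/\log L)$ to all of them. It is also open whether Theorem~\ref{main} can be derandomized.

\end{document}
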